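\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Limits of exact state-space computation of covariance-analytic costs:
Riccati complexity and differential order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
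\maketitle

\begin{abstract}
This paper studies the exact evaluation of covariance-analytic costs for
stable, strictly proper linear stochastic systems in continuous time. Such a
cost is the frequency integral of the trace of an analytic function $\phi$ of
the output spectral density, and its known state-space representations are, in
general, infinite series of Hardy-Schatten norms. For every state dimension
$n\ge2$, we determine when a finite representation exists. If $\phi'$ is
rational with $r$ distinct finite poles, then the cost can be computed by
arithmetic operations, Lyapunov equations and Riccati equations of total order
$rn$, and for almost every system no smaller total order suffices. If $\phi'$
is not rational, no terminating algebraic procedure computes the cost on a set
of systems of positive measure. We also bound the least order of a polynomial
differential equation satisfied by the cost as a function of the system gain.
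For almost every system, with the input and output dimensions fixed, this order
is zero, is a positive constant for all large $n$, grows linearly in $n$, or is
infinite for all $n\ge2$. Each case is characterised in terms of $\phi$, the
last one occurring exactly when $\phi$ is not holonomic. The proofs rest on an
algebraic independence property of Poisson integrals. Examples show that the
restriction $n\ge2$ cannot be removed.
\end{abstract}

\section{Introduction}

A linear stochastic system, driven by a Wiener process, is usually assessed
through an integral characteristic of the spectral density of its output. Two
such characteristics owe much of their use to the fact that the integration can
be avoided. The mean square cost is found from one algebraic Lyapunov equation
(ALE), and the risk-sensitive, or minimum entropy, cost is found from one
algebraic Riccati equation (ARE) \cite{MG}.

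Vladimirov and Petersen \cite{VP22}, continuing \cite{VP10}, embedded both
criteria in the class of covariance-analytic costs, in which an analytic
cost-shaping function $\phi$ is evaluated at the spectral density. They
expanded these costs over the Hardy-Schatten norms of the system and gave two
recursions for the norms. One uses a Wick-like ordering of cascaded systems,
adapted from \cite{VPq}, and the other differentiates a parameter-dependent
ARE. Unless $\phi$ is a polynomial, both require infinitely many ALEs. This
leaves the question of whether a better method could be finite. Such a method
might use several AREs, or it might integrate a differential equation in a
parameter, as is done for a related control problem by the homotopy method of
\cite{VP10}.

The present paper answers this question for state dimension $n\ge2$. A finite
algebraic computation exists if and only if $\phi'$ is a rational function. In
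that case, with ALEs regarded as free, the least total order of the AREs is
$rn$, where $r$ is the number of distinct finite poles of $\phi'$
(Theorem~\ref{th:count}). The lower bound holds for almost every system.

The necessity of a rational derivative is a particular case of a lower bound
for differential equations, which is our main result (Theorem~\ref{th:lower}).
It concerns the cost as a function of the gain of one fixed system, and the
equation may be nonlinear and may depend on the system in any way. Together
with the upper bounds of Theorem~\ref{th:upper}, it determines how the least
order of such an equation grows with $n$, for almost every system with given
input and output dimensions. For example, $\phi(z)=e^z-1$ requires order at
least $n-1$. For $\phi(z)=-\ln\cos z$, there is no polynomial differential
equation of any order when $n\ge2$, although $\phi$ itself satisfies one.

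The cost, as a power series in the gain, is the Hadamard (termwise) product of
$\phi$ with an algebraic series. The qualitative positive statements above are
therefore classical. The Hadamard product of a rational series and an algebraic
series is algebraic \cite{J}, and that of two holonomic series (solutions of
linear differential equations with polynomial coefficients) is holonomic
\cite{J,S}. It is also known, from particular series, that the Hadamard product
preserves neither algebraicity \cite{AM,J} nor differential algebraicity
\cite{LR}. Our contribution consists of converse statements for an arbitrary
$\phi$, and of the quantitative lower bounds.

The closest earlier work known to us is the following. Pakovich, Roytvarf and
Yomdin \cite{PRY} gave a monodromy criterion for a Cauchy-type integral of an
algebraic density to be algebraic. We use Poisson integrals of a special form,
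but allow arbitrary densities and obtain algebraic independence. Kanno, Hara,
Anai and Yokoyama \cite{KHAY} described a single polynomial spectral
factorisation through the sum of its stable roots, which satisfies an equation
of degree $2^n$; this underlies Lemma~\ref{lem:degree} below. We also borrow
two established ideas. Algebraic degrees are used to rule out exact algorithms,
as in \cite{B}, and nonlinear differential relations are reduced to linear ones
through the Ostrowski-Kolchin theorem \cite{K,O}, in the spirit of \cite{HS}.

The material is arranged as follows. Section~\ref{sec:sys} describes the costs
and their gain functions. Section~\ref{sec:ric} treats cost-shaping functions
with a rational derivative. Section~\ref{sec:poi} proves the independence of
Poisson integrals. Sections~\ref{sec:low} and \ref{sec:up} bound the
differential order from below and above. Section~\ref{sec:count} finds the
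least total order of Riccati equations. Section~\ref{sec:ex} gives examples,
and Section~\ref{sec:conc} concludes.

\section{Covariance-analytic costs and their gain functions}
\label{sec:sys}

Consider a system $\rd X=AX\rd t+B\rd W$, $Z=CX$, driven by a standard Wiener
process $W$, where $A\in\mR^{n\times n}$, $B\in\mR^{n\times m}$ and
$C\in\mR^{p\times n}$. We identify it with the triple $x:=(A,B,C)$ and call it
stable if $A$ is Hurwitz. Its transfer function and spectral density are
\[
 F(s):=C(sI_n-A)^{-1}B,\qquad S(s):=F(s)F(-s)^\rT .
\]
The cost-shaping function $\phi$ is analytic in a complex neighbourhood of an
interval $[0,\ell)$, where $0<\ell\le\infty$, is real on this interval, and has
the expansion $\phi(z)=\sum_{k\ge1}\phi_kz^k$ at the origin. The
covariance-analytic cost of \cite{VP22} is
\begin{equation}\label{J}
 J_\phi(F):=\frac1{2\pi}\int_\mR\Tr\phi(S(i\omega))\,\rd\omega .
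\end{equation}
It is defined on the open set $\cU$ of stable triples with
$\|F\|_\infty^2<\ell$. This set is connected, since $B$ and $C$ can be scaled
to zero and $A$ can then be moved linearly to $-I_n$. The cost is real analytic
on $\cU$, because the integrand is holomorphic in $x$ and uniformly
$O((1+\omega^2)^{-1})$ in a complex neighbourhood of any point of $\cU$.

The \emph{gain function} of a stable system is
$g_x(t):=J_\phi(\sqrt t\,F)$. It is analytic for
$0\le t<\ell\|F\|_\infty^{-2}$, and its Taylor series is
\begin{equation}\label{g}
 g_x(t)=\sum_{k\ge1}\phi_k\mu_k(x)t^k,\qquad
 \mu_k(x):=\|F\|_{2k}^{2k}=\frac1{2\pi}\int_\mR\Tr(S(i\omega)^k)\,\rd\omega,
\end{equation}
where $\|F\|_{2k}$ are the Hardy-Schatten norms. By \cite[Theorem 6]{VP22},
each $\mu_k$ is obtained from finitely many matrix products and ALEs with the
matrix $A$. Hence,
\begin{equation}\label{mu}
 \mu_k\in\mQ[x,1/\Delta(x)],\qquad
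 \Delta(x):=\det(A\otimes I_n+I_n\otimes A).
\end{equation}
Thus \eqref{g} defines a formal series $g_x\in\Bbbk[[t]]$ for any field
$\Bbbk\supset\mC$ and any triple $x$ over $\Bbbk$ with $\Delta(x)\ne0$. As
usual, $\Bbbk(t)$ and $\Bbbk((t))$ are the fields of rational functions and
formal Laurent series.

Let $D$ denote the Euler operator $t\,\rd/\rd t$, or $z\,\rd/\rd z$, according
to the variable. The \emph{differential order} of $g\in\mC[[t]]$ is the least
$d\ge0$ such that
\begin{equation}\label{ADE}
 R(t,g,Dg,\ldots,D^dg)=0
\end{equation}
for a nonzero complex polynomial $R$. It is infinite if there is no such
equation. Order zero means that $g$ is algebraic, and its \emph{degree} is then
taken over $\mC(t)$.

The differential order bounds the dimension of any homotopy in the gain.
Suppose that $g_x(t)=h(t,y(t))$ on an interval, where $\dot y=f(t,y)$, the
state $y$ has $d$ components, and $f$, $h$ are analytic algebraic functions
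(whose evaluation may involve ALEs and AREs). Then $t,g_x,\ldots,D^dg_x$ are
given by $d+2$ algebraic functions of the $d+1$ variables $(t,y)$, so that
\eqref{ADE} holds.

We associate three numbers with $\phi$.
\begin{itemize}
\item $r$ is the number of distinct finite poles of $\phi'$ if $\phi'$ is
rational, and $r:=\infty$ otherwise.
\item $\nu$ is the least order of a nonzero operator $L=\sum_kl_k(z)D^k$, with
polynomial coefficients, such that $L\phi'$ is rational.
\item $\kappa$ is the least degree of a nonzero polynomial $P$, with constant
coefficients, such that $P(D)\phi'$ is rational.
\end{itemize}
The last two numbers are infinite if the operators do not exist. Clearly,
$\nu\le\kappa$, and the conditions $r<\infty$, $\nu=0$, $\kappa=0$ are
equivalent. Also, $\nu<\infty$ means that $\phi$ is holonomic. The condition
$\kappa<\infty$ means that, for all large $k$, the coefficient $\phi_k$ is a
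fixed finite sum $\sum_jR_j(k)\theta_j^k$ with rational functions $R_j$.

A stable triple will be called \emph{generic} if its entries are algebraically
independent over the field $\mQ(\phi_1,\phi_2,\ldots)$. Since this field is
countable, almost every stable triple is generic.

\begin{lemma}\label{lem:spec}
Suppose the gain function of one generic triple satisfies \eqref{ADE}. Let $x$
be a triple of the same dimensions over a field $\Bbbk\supset\mC$, with
$\Delta(x)\ne0$. Then $g_x$ satisfies a nontrivial equation of the form
\eqref{ADE} over $\Bbbk$, which involves only the monomials present in $R$.
\end{lemma}

\begin{proof}
Evaluate these monomials at $(t,g_x,\ldots,D^dg_x)$, and arrange the
coefficients of the resulting series as the columns of a matrix with infinitely
many rows. An equation exists if and only if all maximal minors of this matrix
vanish. By \eqref{mu}, the minors belong to
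$\mQ(\phi_1,\phi_2,\ldots)[x,1/\Delta]$. They vanish at a generic triple, and
therefore identically.
\end{proof}

All generic triples thus have the same differential order, which is the largest
over all stable triples. We denote it by $d_n$, with $\phi$, $m$, $p$ being
fixed.

\section{Cost-shaping functions with a rational derivative}
\label{sec:ric}

We will need the risk-sensitive ARE for complex values of its parameter:
\begin{equation}\label{ARE}
 A^\rT\Psi+\Psi A+\theta C^\rT C+\Psi BB^\rT\Psi=0 .
\end{equation}
By the Schur complement formula, its Hamiltonian matrix satisfies
\begin{equation}\label{Ham}
 H:=\begin{bmatrix}A&BB^\rT\\-\theta C^\rT C&-A^\rT\end{bmatrix},\qquad
 \det(sI-H)=\det(sI-A)\det(sI+A)\det(I-\theta S(s)).
\end{equation}
The next two lemmas use standard invariant subspace arguments.

\begin{lemma}\label{lem:ARE}
For a stable system and $\theta\in\mC\setminus[\|F\|_\infty^{-2},\infty)$, the
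ARE \eqref{ARE} has a unique solution $\Psi(\theta)=\Psi(\theta)^\rT$ with
$A+BB^\rT\Psi(\theta)$ Hurwitz. It is analytic in $\theta$, and for small
$|\theta|$,
\begin{equation}\label{risk}
 \Tr(BB^\rT\Psi(\theta))=\sum_{k\ge1}\frac{\mu_k}{k}\theta^k .
\end{equation}
\end{lemma}

\begin{proof}
The polynomial in \eqref{Ham} is even. It has no imaginary roots, because the
eigenvalues of $S(i\omega)$ lie in $[0,\|F\|_\infty^2]$. The stable subspace of
$H$ therefore has dimension $n$ and depends analytically on $\theta$.

Let $(u,v)$ be a trajectory of the linear flow of $H$ in this subspace, with
$u(0)=0$. Integrating $(v^*u)'=|B^\rT v|^2-\bar\theta|Cu|^2$ gives
\[
 \int_0^\infty|B^\rT v|^2=\bar\theta\int_0^\infty|Cu|^2 .
\]
Here, $Cu$ is the response of $F$ to the input $B^\rT v$. Unless $Cu=0$, this
forces $\theta\in[\|F\|_\infty^{-2},\infty)$. Hence, $Cu=0$ and $v'=-A^\rT v$,
so that $v=0$ because $v$ decays. The stable subspace is thus the graph of a
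matrix $\Psi$, which is the unique stabilising solution. It is symmetric, since
$u_1^\rT v_2-v_1^\rT u_2$ is constant along any two trajectories and tends to
zero for stable ones. For small $\theta>0$, the equality \eqref{risk} is the
Riccati formula for the risk-sensitive cost \cite{MG},
\cite[Lemma 5]{VP22}, and it extends by analyticity.
\end{proof}

\begin{lemma}\label{lem:degree}
Let $\cA$, $\cB=\cB^\rT$, $\cC=\cC^\rT$ be matrices of order $N$ over a field
$\Bbbk$ of characteristic zero. Suppose $\cX=\cX^\rT$ solves
\begin{equation}\label{genARE}
 \cA^\rT\cX+\cX\cA+\cC+\cX\cB\cX=0
\end{equation}
over an extension of $\Bbbk$, and $\chi(s):=\det(sI-\cA-\cB\cX)$ is coprime
with $\chi(-s)$, as is the case for a stabilising solution. Then the entries of
$\cX$ generate an extension of $\Bbbk$ of degree at most $2^N$.
\end{lemma}

\begin{proof}
The Hamiltonian matrix $H$ of \eqref{genARE} has entries in $\Bbbk$ and
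satisfies $\det(sI-H)=(-1)^N\chi(s)\chi(-s)$. The coefficients of $\chi$ are
therefore algebraic over $\Bbbk$, and every conjugate of $\chi$ satisfies the
same identity. Such a conjugate is obtained by changing the signs of some of
the $N$ roots of $\chi$. Hence, the coefficients generate a field $\Bbbk_1$ of
degree at most $2^N$. By coprimeness, the graph of $\cX$ is $\ker\chi(H)$, so
that $\cX$ has entries in $\Bbbk_1$.
\end{proof}

Now suppose $\phi'$ is rational with the poles $1/\theta_1,\ldots,1/\theta_r$.
Its partial fraction expansion yields
\begin{equation}\label{pf}
 \phi_k=\pi_k+\frac1k\sum_{j=1}^rP_j(k)\theta_j^k,\qquad k\ge1,
\end{equation}
where the $P_j$ are nonzero polynomials, and only finitely many $\pi_k$ are
nonzero.

\begin{theorem}\label{th:alg}
Suppose $r<\infty$ and $n\ge1$. Then for all $x\in\cU$ and $0\le t\le1$,
\begin{equation}\label{finite}
 g_x(t)=\sum_k\pi_k\mu_k(x)t^k+\sum_{j=1}^rP_j(D)\Tr(BB^\rT\Psi(\theta_jt)).
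\end{equation}
The gain function of every stable triple is algebraic of degree at most
$2^{rn}$, with equality for generic triples.
\end{theorem}

\begin{proof}
For any stable triple and small $t$, the equality \eqref{finite} follows from
\eqref{g}, \eqref{risk} and \eqref{pf}. No pole of $\phi'$ lies in $[0,\ell)$.
Hence, for $x\in\cU$, Lemma~\ref{lem:ARE} shows that both sides are analytic on
$[0,1]$, and the equality extends to this interval. The upper bound on the
degree follows by applying Lemma~\ref{lem:degree} to the $r$ equations over
$\mC(t)$, since an algebraic extension of $\mC(t)$ is closed under $D$.

By Lemma~\ref{lem:spec}, it remains to find one system for which the degree is
at least $2^{rn}$. Take the cascade $F(s)=(s+1)^{-n}$, padded with zero rows
and columns. By \eqref{Ham}, the eigenvalues of $H$ solve $(1-s^2)^n=\theta$.
The stable ones add up to $\Tr(A+BB^\rT\Psi)$, so that for small $\theta\ne0$,
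\[
 \Tr(BB^\rT\Psi(\theta))=n-\sum_{\zeta^n=\theta}\sqrt{1-\zeta}.
\]
Therefore, up to a polynomial in $\tau$, the function $g_x(\tau^n)$ equals
\begin{equation}\label{roots}
 -\sum_{j=1}^r\ \sum_{\zeta^n=\theta_j}
 P_j\Big(\frac\tau n\frac{\rd}{\rd\tau}\Big)\sqrt{1-\zeta\tau}.
\end{equation}
Each summand is a rational multiple of $\sqrt{1-\zeta\tau}$. It is nonzero,
because its Taylor coefficients are $P_j(k/n)\binom{1/2}{k}(-\zeta)^k$. The
$rn$ branch points $1/\zeta$ are distinct. Analytic continuation thus changes
the signs of the summands independently and produces $2^{rn}$ different
branches of \eqref{roots}. All the corresponding branches of $g_x(\tau^n)$
satisfy any polynomial equation which $g_x(\tau^n)$ satisfies.
\end{proof}

\section{Algebraic independence of Poisson integrals}
\label{sec:poi}

As will be seen in Section~\ref{sec:low}, adding a weak mode with a pole at
$-b$ to the system $1/(s+1)$ changes the cost by a Poisson integral. For
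$f=\sum_{k\ge0}f_kz^k\in\mC[[z]]$, we define this integral as the formal series
\begin{equation}\label{w}
 w_f(t,b):=\sum_{k\ge0}f_k\beta_k(b)t^k,\qquad
 \beta_k(b):=\frac1\pi\int_\mR
 \frac{b\,\rd\omega}{(1+\omega^2)^k(b^2+\omega^2)},\quad b>0 .
\end{equation}
Its properties are expressed in terms of
\[
 \xi:=\frac{t}{1-b^2},\qquad \nabla:=2bt\,\partial_t-(1-b^2)\partial_b .
\]
The derivation $\nabla$ satisfies $\nabla\xi=0$.

\begin{lemma}\label{lem:w}
Each $\beta_k$ is a polynomial in $1/(1+b)$. With $b$ regarded as an
indeterminate,
\begin{gather}
 w_f(t,b)+w_f(t,-b)=2f(\xi),\label{reflect}\\
 \nabla w_f\in\mC[[t]],\label{prim}\\
 w_{Df}=Dw_f,\qquad w_{zf}(t,b)=\xi\big(w_f(t,b)-b\,w_f(t,1)\big).
 \label{module}
\end{gather}
\end{lemma}

\begin{proof}
We have $\beta_0=1$. For $k\ge1$, partial fractions give
$2(1-s^2)^{-k}=h(s)+h(-s)$, where $h$ is a real polynomial in $1/(1+s)$ without
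a constant term. Since $\Re h(i\omega)=(1+\omega^2)^{-k}$, the Poisson formula
for the right half-plane yields $\beta_k=h$. This proves the first assertion
and \eqref{reflect}.

The operator $T:=2ks-(1-s^2)\partial_s$ annihilates $(1-s^2)^{-k}$, whence
$T[h(s)]=-T[h(-s)]$. The left-hand side can have a finite pole only at $-1$,
and the right-hand side only at $1$. Both are bounded at infinity, so they are
constant. Since $\nabla(\beta_k(b)t^k)=(Th)(b)t^k$, we obtain \eqref{prim}.

The first equality in \eqref{module} is immediate. The second follows from
$(1-b^2)\beta_{k+1}(b)=\beta_k(b)-b\beta_k(1)$, which is obtained by inserting
$1-b^2=(1+\omega^2)-(b^2+\omega^2)$ in the integral \eqref{w}.
\end{proof}

Let $\Bbbk\supset\mC$ be a field on which $\nabla$ acts trivially. Inside
$\Bbbk(b)((t))$, consider the field $K:=\Bbbk((t))(b)$ and the field of
fractions $K_1$ of the ring $\Bbbk[b,(1+b)^{-1}][[t]]$. Both are invariant
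under $\nabla$. Moreover, $K\subset K_1$, and $K_1$ contains all the series
$w_f$.

\begin{lemma}\label{lem:const}
The kernel of $\nabla$ in each of the fields $K$ and $K_1$ is $\Bbbk(\xi)$.
\end{lemma}

\begin{proof}
The field $\Bbbk(\xi)$ lies in $K$ and is annihilated by $\nabla$. Conversely,
let $c=\sum_kc_k(b)t^k\in K_1$ satisfy $\nabla c=0$. Then
$((1-b^2)^kc_k)'=0$ for every $k$, so that $c\in\Bbbk((\xi))$.

Write $vc=u$, with $u,v\in\Bbbk[b,(1+b)^{-1}][[t]]$ and $v\ne0$. Substitute the
series $b=\sqrt{1-\eta}=1-\eta/2-\cdots$, which embeds $\Bbbk(b)$ in
$\Bbbk((\eta))$. Then $u$ and $v$ become power series in $(t,\eta)$, while $c$
becomes a Laurent series in $t/\eta$, all of whose terms have total degree
zero. Hence, $v_jc=u_j$ for the homogeneous parts of each total degree $j$.
These parts are polynomials, and $v_j\ne0$ for some $j$. Therefore,
$c=u_j/v_j$ is a rational function of $t/\eta=\xi$.
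\end{proof}

We will use the Ostrowski-Kolchin theorem \cite{K,O} in the following form.
\emph{Let $K\subset K_1$ be fields of characteristic zero with a derivation
$\nabla$ which has the same kernel in both. If $w_1,\ldots,w_N\in K_1$ satisfy
$\nabla w_i\in K$ and are algebraically dependent over $K$, then
$\sum_ic_iw_i\in K$ for some $c_i\in\ker\nabla$, not all zero.}

\begin{theorem}\label{th:indep}
Suppose the series $1,f_1,\ldots,f_N\in\mC[[z]]$ are linearly independent over
$\mC(z)$. Let $b_1,\ldots,b_q$ be independent indeterminates over a field
$\Bbbk\supset\mC$. Then the $Nq$ series
$w_{f_i}(t,b_j)\in\Bbbk(b_1,\ldots,b_q)((t))$ are algebraically independent
over the subfield $\Bbbk((t))(b_1,\ldots,b_q)$.
\end{theorem}

\begin{proof}
Let $q=1$, and suppose the series are dependent. By \eqref{prim},
Lemma~\ref{lem:const} and the Ostrowski-Kolchin theorem,
\[
 \sum_{i=1}^Nc_i(\xi)w_{f_i}(t,b)\in K
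\]
for some $c_i\in\Bbbk(z)$, not all zero. The automorphism $b\mapsto-b$ of
$\Bbbk(b)((t))$ preserves $K$ and fixes $\xi$. Adding the above element to its
image and using \eqref{reflect}, we obtain $\sum_ic_i(\xi)f_i(\xi)\in K$. This
sum is annihilated by $\nabla$, so it lies in $\Bbbk(\xi)$ by
Lemma~\ref{lem:const}. Thus $1,f_1,\ldots,f_N$ are linearly dependent over
$\Bbbk(z)$. Clearing denominators and expanding the coefficients in a basis of
$\Bbbk$ over $\mC$ gives a dependence over $\mC(z)$, which is a contradiction.

For general $q$, apply this case to $b_j$, with $\Bbbk$ replaced by
$\Bbbk(b_i:i\ne j)$. It shows that the $j$th group of $N$ series is independent
over a field which contains $\Bbbk((t))(b_1,\ldots,b_q)$ and all the other
groups. Since this holds for every $j$, the whole family is independent.
\end{proof}

\section{A lower bound for the differential order}
\label{sec:low}

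The growth of the order with $n$ will come from the following property of
dilations. We call $M$ a left multiple of $L$ if $M=M'L$ for a linear
differential operator $M'$ with rational coefficients.

\begin{lemma}\label{lem:dil}
Let $L=\sum_{k=0}^\nu l_k(z)D^k$ be an operator of order $\nu\ge1$ with
polynomial coefficients, and let
\begin{equation}\label{Lj}
 L_j:=\sum_{k=0}^\nu l_k\Big(\frac{t}{1-b_j^2}\Big)D^k,\qquad j=1,\ldots,q.
\end{equation}
Suppose a nonzero operator $M$ of order at most $d$, with coefficients in
$\mC(b_1,\ldots,b_q,t)$, is a left multiple of every $L_j$. Then either
$d\ge\nu+q-1$, or $P(D)$ is a left multiple of $L$ for a nonzero polynomial $P$
of degree at most $d$ with constant coefficients.
\end{lemma}

\begin{proof}
Let $V$ be the $\nu$-dimensional solution space of $L$ in a disc where
$zl_\nu(z)\ne0$. For $c$ close to $1$, let $V_c$ consist of the functions
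$y(ct)$, with $y\in V$, on a smaller concentric disc. Give the $b_j$ small
complex values outside a proper algebraic subset, so that the factorisations of
$M$ remain valid and $M\ne0$. Then $M$ annihilates $V_{c_j}$ for
$c_j:=1/(1-b_j^2)$, whence
\begin{equation}\label{dim}
 \dim(V_{c_1}+\cdots+V_{c_q})\le d .
\end{equation}
These points $(c_1,\ldots,c_q)$ are dense in a neighbourhood of $(1,\ldots,1)$.
Linear dependence is preserved under locally uniform limits, so \eqref{dim}
holds in the whole neighbourhood.

Take $c_j=e^{(j-1)\eta}$ with small $\eta$. For $y\in V$ and $i<q$, the space
in \eqref{dim} contains the function
$\eta^{-i}\sum_{k=0}^i(-1)^{i-k}\binom iky(e^{k\eta}t)$, which tends to $D^iy$
as $\eta\to0$. Hence, the spaces $U_i:=V+DV+\cdots+D^{i-1}V$ satisfy
$\dim U_q\le d$. If all the inclusions $U_1\subset\cdots\subset U_q$ are
strict, then $d\ge\nu+q-1$. Otherwise, some $U_i$ with $i<q$ is invariant under
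$D$. The characteristic polynomial $P$ of $D$ on $U_i$ has degree at most $d$,
and $P(D)V=0$. The remainder of $P(D)$ on right division by $L$ has order less
than $\nu$ and annihilates $V$, so it is zero.
\end{proof}

\begin{theorem}\label{th:lower}
For any cost-shaping function $\phi$, any $m,p\ge1$ and any $n\ge2$, the
differential order of the gain function of a generic system satisfies
\begin{equation}\label{lower}
 d_n\ge\min(\kappa,\ \nu+n-2).
\end{equation}
In particular, this function is transcendental unless $\phi'$ is rational, and
it satisfies no equation \eqref{ADE} unless $\phi$ is holonomic.
\end{theorem}

\begin{proof}
We may assume that $\nu\ge1$, since otherwise $\kappa=0$, and that $d:=d_n$ is
finite. Let $q:=n-1$, and let $\epsilon$, $a=(a_1,\ldots,a_q)$ and
$b=(b_1,\ldots,b_q)$ be indeterminates. Put
\[
 \cK:=\mC((t))(a,b),\qquad w_j:=w_{\phi'}(t,b_j),\qquad
 h:=\sum_{j=1}^qa_jw_j .
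\]

\emph{Step 1: the series $h,Dh,\ldots,D^dh$ are algebraically dependent over
$\cK$.} Consider the system
\begin{equation}\label{test}
 F(s)=\frac1{s+1}+\epsilon\sum_{j=1}^q\frac{(1+b_j)a_j}{s+b_j},
\end{equation}
realised with $A=-\diag(1,b_1,\ldots,b_q)$ and padded with zeros. Since
$\Delta$ does not involve $\epsilon$, its gain series $G$ has coefficients in
$\mC(a,b)[\epsilon]$. Write $G=G_0+\epsilon G_1+O(\epsilon^2)$, where
$G_0\in\mC[[t]]$ is the gain series of $1/(s+1)$. For real $a_j$ and positive
$b_j$,
\[
 S(i\omega)=\frac1{1+\omega^2}+2\epsilon\sum_{j=1}^qa_j
 \Big(\frac1{1+\omega^2}+\frac{b_j}{b_j^2+\omega^2}\Big)+O(\epsilon^2).
\]
Hence,
$\partial_\epsilon\mu_k|_{\epsilon=0}
=k\sum_ja_j(\beta_{k-1}(1)+\beta_{k-1}(b_j))$. This is an identity between
rational functions, and it gives
\begin{equation}\label{G1}
 G_1=th+t\,w_{\phi'}(t,1)\sum_{j=1}^qa_j .
\end{equation}

By Lemma~\ref{lem:spec}, a nonzero polynomial in
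$\mC[\epsilon,a,b,t,y_0,\ldots,y_d]$ vanishes at $y_i=D^iG$. Replace each $y_i$
in it by $D^iG_0+\epsilon y_i$. The result is a nonzero polynomial in
$\epsilon,a,b,y_0,\ldots,y_d$ over $\mC[[t]]$, which vanishes at
$y_i=D^i(G-G_0)/\epsilon$. Divide it by the largest power of $\epsilon$ which
divides it, and set $\epsilon=0$. This yields a nontrivial relation between
$G_1,\ldots,D^dG_1$ over $\cK$. By \eqref{G1}, these series generate the same
extension of $\cK$ as $h,\ldots,D^dh$, which completes the step.

\emph{Step 2: $\nu$ is finite.} By the definition of $\nu$, the series $1$ and
$D^k\phi'$, with $0\le k<\nu$, are linearly independent over $\mC(z)$.
Theorem~\ref{th:indep}, with $\Bbbk=\mC(a)$, and \eqref{module} show that
\begin{equation}\label{free}
 D^kw_j,\quad 0\le k<\nu,\ 1\le j\le q,\quad
 \text{are algebraically independent over }\cK .
\end{equation}
If $\nu$ were infinite, then $h,\ldots,D^dh$ would be nonzero linear forms in
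disjoint groups of these series. They would be independent, contrary to Step 1.

\emph{Step 3: the bound.} Choose an operator $L$ of order $\nu$, with
polynomial coefficients, such that $L\phi'$ is a polynomial, and define $L_j$
by \eqref{Lj}. Repeated use of \eqref{module} gives
$L_jw_j-w_{L\phi'}(t,b_j)\in\cK$. Since $w_{L\phi'}(t,b_j)$ is a finite sum, it
also lies in $\cK$. Thus $L_jw_j\in\cK$.

Let $R_{ij}$ be the remainder of $D^i$ on right division by $L_j$. It has order
less than $\nu$ and coefficients in $\mC(b,t)$. Since $\cK$ is invariant under
$D$,
\[
 D^ih-\sum_{j=1}^qa_jR_{ij}w_j\in\cK,\qquad i=0,\ldots,d .
\]
Hence, the $D^ih$ are affine functions of the independent series \eqref{free}.
Such functions are algebraically dependent only if their linear parts are
linearly dependent. By Step 1, the $d+1$ tuples $(R_{i1},\ldots,R_{iq})$ are
therefore linearly dependent over $\cK$, and hence over $\mC(b,t)$, which
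contains their coefficients. Let $m_0,\ldots,m_d\in\mC(b,t)$ be the
coefficients of such a dependence. Then $M:=\sum_im_iD^i$ is a nonzero left
multiple of every $L_j$.

By Lemma~\ref{lem:dil}, either $d\ge\nu+n-2$, or $P(D)=M'L$ for a nonzero $P$
of degree at most $d$. In the second case, $P(D)\phi'=M'(L\phi')$ is rational,
so that $d\ge\kappa$.
\end{proof}

\section{Upper bounds for holonomic cost-shaping functions}
\label{sec:up}

The next theorem shows that \eqref{lower} is exact for all large $n$ when
$\kappa<\infty$, and has the correct order of growth otherwise. Its second part
uses the dimension count of creative telescoping \cite{CKK,L}.

\begin{theorem}\label{th:upper}
For any $n\ge1$, we have $d_n\le\kappa$. If $\nu<\infty$, then the gain
function of every stable system satisfies a nontrivial linear differential
equation with polynomial coefficients of order at most $cn$, where $c$ depends
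only on $\phi$ and $p$.
\end{theorem}

\begin{proof}
Suppose $P(D)\phi'$ is rational, where $P$ has degree $\kappa$ and can be taken
real. The function $P(D-1)\phi$ has the derivative $P(D)\phi'$ and the gain
function $P(D-1)g_x$. The latter is algebraic by Theorem~\ref{th:alg}, which
proves that $d_n\le\kappa$.

For the second assertion, Lemma~\ref{lem:spec} allows us to assume that $x$ is
generic. The rank of $S$ is at most $u:=\min(n,m,p)$, so that
\[
 \det(\lambda I_p-tS(s))
 =\lambda^{p-u}(\lambda^u+e_1\lambda^{u-1}+\cdots+e_u).
\]
By \eqref{Ham}, each $e_k$ is $t^k$ times a ratio of polynomials in $s$ of
degree at most $2n$. The roots $\lambda_1,\ldots,\lambda_u$ of the last factor
are nonzero and distinct for almost all $(s,t)$. Indeed, this holds for a
diagonal system with $u$ different first-order entries, and hence for a generic
one.

Since $\phi$ is holonomic, a vector $Y=(\phi,\ldots,\phi^{(\rho-1)})^\rT$
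satisfies $Y'=\Lambda(z)Y$ with a rational matrix $\Lambda$. Let $\cY$ be the
column of dimension $\sigma:=u\rho$ formed by the blocks
$\sum_j\lambda_j^iY(\lambda_j)$, where $0\le i<u$. Its first entry is
$\Tr\phi(tS(s))$. Regard $e_1,\ldots,e_u$ temporarily as independent variables.
Differentiating the roots and inverting a Vandermonde matrix gives
$\partial\cY/\partial e_k=M_k\cY$. The matrices $M_k$ are symmetric rational
functions of the roots, and hence rational functions of $e_1,\ldots,e_u$. They
depend only on $\phi$ and $u$, and are regular where the roots are distinct and
avoid the poles of $\Lambda$. By the chain rule,
\[
 \partial_t\cY=\frac UQ\cY,\qquad \partial_s\cY=\frac VQ\cY,
\]
where the scalar $Q\ne0$ and the matrices $U$, $V$ are polynomial in $s$ over
$\mC(t)$, of degree at most $\delta=O(n)$.

Let $\cV_j$ be the space over $\mC(t)$ of rows $R/Q^j$, where $R$ has $\sigma$
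polynomial entries of degree at most $j\delta$ in $s$. Its dimension is
$\sigma(j\delta+1)$, and $\cV_j\subset\cV_{j+1}$. The maps
\[
 T_tv:=\partial_tv+vU/Q,\qquad T_sv:=\partial_sv+vV/Q
\]
represent the differentiation of $v\cY$ and send $\cV_j$ to $\cV_{j+1}$. The
map $T_s$ is linear over $\mC(t)$, and its kernel has dimension at most
$\sigma$. Hence, for $d:=\sigma(\delta+1)$, the subspace $T_s\cV_{d-1}$ has
codimension at most $d$ in $\cV_d$. The $d+1$ rows $T_t^j(1,0,\ldots,0)$, with
$0\le j\le d$, are dependent modulo this subspace, so that
\begin{equation}\label{tele}
 \sum_{j=0}^dc_j(t)\,\partial_t^j\Tr\phi(tS(s))=\partial_s(v\cY)
\end{equation}
for some $v\in\cV_{d-1}$ and rational functions $c_j$, not all zero.

For small $t$, the residue theorem applied to \eqref{g} gives
$g_x(t)=\frac1{2\pi i}\oint\Tr\phi(tS(s))\,\rd s$, where the contour lies in
the open left half-plane and encloses the spectrum of $A$. The vector $\cY$ is
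single-valued near this contour, which can be moved slightly to avoid the poles
of $v$. Integration of \eqref{tele} yields $\sum_jc_jg_x^{(j)}=0$, with
$d=O(n)$.
\end{proof}

Theorems~\ref{th:lower} and \ref{th:upper} divide the cost-shaping functions
into four classes. For fixed $m$, $p$ and $n\ge2$, they are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Cost-shaping function & Differential order for almost every system\\
\hline
$\phi'$ rational & $d_n=0$, with algebraic degree $2^{rn}$\\
$1\le\kappa<\infty$ & $1\le d_n\le\kappa$, and $d_n=\kappa$ for $n>\kappa$\\
$\phi$ holonomic, $\kappa=\infty$ & $n-1\le d_n\le cn$\\
$\phi$ not holonomic & $d_n=\infty$\\
\hline
\end{tabular}
\end{center}

\section{The least total order of Riccati equations}
\label{sec:count}

We now pass from the gain function to the single number $J_\phi(F)$. By a
\emph{state-space procedure} we mean a program with finitely many real
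constants, which receives the entries of $x$ and works in exact real
arithmetic. It may perform arithmetic operations, branch on comparisons, use
loops, and solve nonsingular linear systems, including ALEs of any order. It
may also call for the stabilising solution of a real ARE \eqref{genARE} of any
order, whose coefficients it has computed and need not be sign definite. The
\emph{Riccati order} of a terminating run is the sum of the orders of the AREs
solved in it.

\begin{theorem}\label{th:count}
Let $m,p\ge1$.
\begin{enumerate}
\item[(a)] If $r<\infty$ and $n\ge1$, then a state-space procedure computes
$J_\phi(F)$ for all $x\in\cU$ with Riccati order $rn$. For any procedure, the
set of $x\in\cU$ at which it returns $J_\phi(F)$ with a smaller Riccati order
has Lebesgue measure zero.
\item[(b)] If $\phi'$ is not rational and $n\ge2$, then the set of $x\in\cU$ at
which a given procedure terminates and returns $J_\phi(F)$ has measure zero.
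This remains true if any further operations are allowed whose results are
algebraic over the field generated by their arguments.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bound, evaluate \eqref{finite} at $t=1$. The finitely many
$\mu_k$ are found from ALEs. So are the derivatives of $\Psi$ at $\theta_j$,
since repeated differentiation of \eqref{ARE} gives ALEs with the Hurwitz
matrix $A+BB^\rT\Psi(\theta_j)$. A real $\theta_j$ requires one ARE of order
$n$. A conjugate pair $\theta$, $\bar\theta$ requires one real ARE
\eqref{genARE} of order $2n$, with
\[
 \cA=\diag(A,A),\qquad \cB=\diag(BB^\rT,-BB^\rT),\qquad
 \cC=\begin{bmatrix}\Re\theta&-\Im\theta\\-\Im\theta&-\Re\theta\end{bmatrix}
 \otimes C^\rT C .
\]
Its stabilising solution is
$\left[\begin{smallmatrix}\Re\Psi&-\Im\Psi\\-\Im\Psi&-\Re\Psi
\end{smallmatrix}\right]$, where $\Psi=\Psi(\theta)$. The total order is $rn$.

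For the lower bounds, let $\Bbbk\subset\mR$ be the countable field generated by
the constants of the procedure. By Lemma~\ref{lem:degree} and the
multiplicativity of degrees, a run of Riccati order $N$ produces a number of
degree at most $2^N$ over $\Bbbk(x)$. With the further operations of (b), the
output is still algebraic over $\Bbbk(x)$.

Suppose the assertion fails. There are only countably many polynomials over
$\Bbbk$. Hence, one nonzero polynomial $R(x,y)$ satisfies $R(x,J_\phi(F))=0$ on
a subset of $\cU$ of positive measure, and in case (a) it has $\deg_yR<2^{rn}$.
By analyticity and connectedness, the equality holds on all of $\cU$. Fix a
generic $x\in\cU$ with $R(x,\cdot)\ne0$. Then
\[
 R(A,B,\tau C,g_x(\tau^2))=0,\qquad |\tau|\le1 .
\]
Write $R(A,B,\tau C,y)=R_0(\tau^2,y)+\tau R_1(\tau^2,y)$. Separating the even
and odd parts gives $R_0(t,g_x(t))=R_1(t,g_x(t))=0$, and at least one of $R_0$,
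$R_1$ is nonzero. Thus $g_x$ is algebraic of degree at most $\deg_yR$. This
contradicts Theorem~\ref{th:alg} in case (a) and Theorem~\ref{th:lower} in case
(b).
\end{proof}

The operations allowed in (b) include finding eigenvalues and optimal values of
semidefinite programs. The theorem also applies to the representation in
\cite[Section 7]{VP22} of a cost with nonnegative coefficients $\phi_k$ as the
squared $\mathcal H_2$-norm of an infinite cascade. For $n\ge2$, this cascade
can be replaced on a set of positive measure by a finite-dimensional system,
constructed by arithmetic and finitely many ALEs, only if $\phi$ is a
polynomial.

\section{Examples}
\label{sec:ex}

The following functions represent the four classes. All of them have
nonnegative Taylor coefficients.
\begin{enumerate}
\item A sum of $r$ risk-sensitive costs with distinct positive parameters
corresponds to $\phi(z)=-\frac12\sum_{j=1}^r\ln(1-\theta_jz)$. By
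Theorem~\ref{th:count}, solving the $r$ AREs separately is optimal, even when
only the sum is wanted. In contrast, $\phi(z)=(1-z)^{-k}-1$ needs one ARE of
order $n$ for any integer $k\ge1$.

\item For the polylogarithm $\phi(z)=\mathrm{Li}_{j+1}(z)=\sum_kz^k/k^{j+1}$,
we have $(D+1)^j\phi'=1/(1-z)$. The classical linear independence of
$1,\mathrm{Li}_1,\ldots,\mathrm{Li}_j$ over $\mC(z)$ then gives $\nu=\kappa=j$.
Hence, $d_n=j$ for all $n\ge2$, and every finite order occurs.

\item For $\phi(z)=e^z-1$, we have $\nu=1$. Also, $\kappa=\infty$, since
$P(D)e^z$ is a nonzero polynomial multiple of $e^z$. Thus $n-1\le d_n\le cn$.
This function is the convex conjugate of $z\ln z-z+1$. With the latter
describing the input uncertainty, the worst-case variance bound of
\cite[Theorem 3]{VP22} is expressed through this gain function. No algebraic
homotopy in the gain, of dimension independent of $n$, can generate that
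function for almost all systems.

\item For $\phi(z)=-\ln\cos z$, with $\ell=\pi/2$, the derivative $\tan z$ has
infinitely many poles and is not holonomic. Hence, $d_n=\infty$ for all
$n\ge2$.
\end{enumerate}

The assumption $n\ge2$ in Theorems~\ref{th:lower} and \ref{th:count}(b) is
necessary. For $n=1$, put $A=-a$ and $\gamma:=|B|^2|C|^2/a^2$. Then
\[
 \mu_k=\frac a2\gamma^k\beta_{k-1}(1),\qquad
 \beta_{k-1}(1)=4^{1-k}\binom{2k-2}{k-1}\sim\frac1{\sqrt{\pi k}} .
\]
For a real convergent series $f=\sum_{k\ge1}f_kz^k$, the choice
$\phi_k:=f_k/\beta_{k-1}(1)$ therefore gives $g_x(t)=\frac a2f(\gamma t)$. If
$f(z)=z/(1-z)$, the cost is rational in $x$ for all first-order systems.
However, $\phi(z)$ grows like $(1-z)^{-3/2}$ as $z\to1-$, so $\phi'$ is not
rational. If $f(z)=\tan z$, the gain function of a nonzero first-order system
has differential order one but is not holonomic. By Theorem~\ref{th:upper},
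$\phi$ is not holonomic either. For this cost, $d_1=1$ and $d_2=\infty$.

\section{Conclusion}
\label{sec:conc}

We have determined how far the series representations of covariance-analytic
costs can be shortened for systems of state dimension $n\ge2$. For almost every
system, finitely many ALEs suffice only for polynomial cost-shaping functions.
AREs extend this class exactly to the functions with a rational derivative, at
the price of Riccati order $n$ per pole. Polynomial differential equations in
the gain extend it exactly to the holonomic functions, and their least order is
either eventually equal to $\kappa$ or grows linearly in $n$.

These lower bounds concern exact evaluation. They do not restrict numerical
approximation by quadrature or truncation, and they need not hold for
nongeneric systems. The exact value of $d_n$ in the class of linear growth has
not been determined here.

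\end{document}
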